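\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\bF{{\mathbb F}}
\def\bS{{\mathbb S}}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\Q{{\mathbb Q}}
\def\Z{{\mathbb Z}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cS{{\mathcal S}}
\def\ka{{\mathsf a}}
\def\kb{{\mathsf b}}
\def\one{{\mathbf 1}}
\DeclareMathOperator*{\colim}{colim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ker}{Ker}
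\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Spec}{Spec}
\def\Vect{{\rm Vect}}
\def\Sym{{\rm Sym}}

\title[Probabilistic and Quantum Gamma Spaces]{The Spectra of Probabilistic and Quantum Gamma Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compute the homotopy groups of the Segal spectra of Marcolli's categories
$\cP\cC$ and $\cQ\cC$ of classical and quantum probabilities, for every small
category $\cC$ with zero object and sums. The product of independent systems
is not a categorical sum, so we use it as a symmetric monoidal structure. We
also fix a positivity convention for the morphisms of $\cQ\cC$. With the
probabilities treated as discrete parameters, the computation covers every
nontrivial class of distributions closed under products. The spectra of all
systems and of gapped systems are then sums of Eilenberg--MacLane spectra,
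while those of gapped systems with a unique ground state are not. In these
three cases we also compute the spectra for continuously varying states. The
main tool is a formula for the homology of the multiplicative group completion
of any multiplicative set of components in any $E_\infty$-semiring.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Segal's theory of $\Gamma$-spaces \cite{Segal} assigns a connective spectrum
$K(\cC)$ to a category $\cC$ with a zero object and finite sums. In
\cite{Mar}, Marcolli attached to such a category two further ones: a category
$\cP\cC$ of random objects and stochastic maps, and a category $\cQ\cC$ built
on density matrices and quantum channels. For $\cC=0$ these are the categories
$\cF\cP$ and $\cF\cQ$ of finite classical and quantum probabilities. The main
results of \cite{Mar} apply Segal's construction to the product of independent
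systems, and describe the values of the resulting $\Gamma$-spaces in terms of
two-state systems when $\cC$ is the category $\cS_*$ of finite pointed sets
(Theorems~4.2 and~9.1, and Proposition~10.3 for gapped systems). The spectra
themselves are not computed there.

\smallskip

In this paper we compute their homotopy groups, for every $\cC$. A correction
is needed first. Contrary to Theorem~2.17 and Proposition~8.5 of \cite{Mar},
the product of independent systems is not a coproduct
(Proposition~\ref{nocoprod}). It is a symmetric monoidal structure, and this
suffices for Segal's construction. We also have to specify when two morphisms
of $\cQ\cC$ are equal and what positivity they satisfy
(Definition~\ref{defQC}). This choice has no effect on $\cF\cQ$.

\smallskip

We let the distributions, or the eigenvalues of the density matrices, range
over any class $\cM$ closed under products, and we write $\cP\cC_\cM$ and
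$\cQ\cC_\cM$ for the resulting categories. Until \S\ref{contSec} the objects
are discrete, while unitary groups have their usual topology. The answer
involves the ring $B_\cM$ spanned by the functions
$$ s\mapsto \frac{\lambda_i^s}{\lambda_1^s+\cdots+\lambda_N^s},
\qquad (\lambda_1,\ldots,\lambda_N)\in\cM, $$
and the ideal $J_\cM$ spanned by those for which the value $\lambda_i$ occurs
at least twice. There are versions $B_\cM(A)$ and $J_\cM(A)$ with labels in an
abelian group $A$. In the classical case we prove (Theorem~\ref{classical})
that, for $k\geq1$ and $A=K_0(\cC)$,
$$ \pi_kK(\cP\cC_\cM)\cong \big(B_\cM(A)\otimes K_k(\cC)\big)\oplus
\big(J_\cM(A)\otimes\Pi_k(\cC)\big), $$
where $\Pi_k(\cC)$ is the kernel of
$\pi_k\Sigma^\infty_+\Omega^\infty_0K(\cC)\to K_k(\cC)$. In particular, the
spectrum of all probabilistic pointed sets has homotopy only in degree zero.

\smallskip

In the quantum case (Theorem~\ref{quantum}), the odd homotopy groups of
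$K(\cF\cQ_\cM)$ vanish and
$$ \pi_2K(\cF\cQ_\cM)\cong B_\cM/\Z, \qquad
\pi_{2k}K(\cF\cQ_\cM)\cong J_\cM \quad (k\geq2). $$
For $\cM\neq\{(1)\}$, the homotopy of $K(\cQ\cC_\cM)$ has one more summand,
which comes from the topological $K$-theory of the linearization of $\cC$.
For $\cC=\cS_*$ we express it through symmetric functions.

\smallskip

We then turn to gapped systems. Their spectra, like those of $\cP\cC$ and
$\cQ\cC$, are sums of Eilenberg--MacLane spectra, so the homotopy groups
determine them completely. We also treat systems with a unique ground state,
the only degeneracy bound that is preserved by products. Such bounds were set
aside in \S10 of \cite{Mar}. These spectra are not sums of Eilenberg--MacLane
spectra, and the classical one has the sphere spectrum as a retract
(Theorem~\ref{unique}). Finally, for all states and for both kinds of gapped
systems, we show that letting the states vary continuously amounts to changing
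the class $\cM$.

\smallskip

The computations rest on Theorem~\ref{main}, which holds in every
$E_\infty$-semiring. It says that group completion with respect to the product
has the effect of group completing, with respect to the sum, every summand
that occurs twice. The closest earlier work is the following.
\begin{itemize}
\item {\em Multiplicative group completion}. For semirings with $\pi_0=\N$,
May's theorem \cite[VII.5.3]{May77} identifies it, under a stability
hypothesis, with a localization of the additive group completion; see also
\cite{Weibel}. Dubey and Ji \cite{DJ} prove this for free modules over any
commutative ring. Ramzi and Yakerson \cite{RY} treat the inversion of an
integer on any $E_\infty$-monoid whose nonzero elements are all cofinal. Our
Lemmas~\ref{doubling} and~\ref{localization} extend the ideas of their
Proposition~2.13 and Theorem~3.1. In our setting cofinality fails, and no
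integer greater than one need become invertible.
\item {\em Operator algebras}. Rings of bounded fractions such as $B_\cM$ go
back to Handelman \cite{Han}. Evans and Pennig \cite[Theorem~3.7]{EP} compute
the nonstable $K$-theory, in the sense of \cite{Thomsen}, of the fixed points
of a product circle action on a UHF algebra. This is essentially our formula
for $\cF\cQ_\cM$, before division by phases, when $\cM$ is generated by one
Gibbs distribution with integer energies.
\end{itemize}
We do not consider the arrow categories of \S8 of \cite{Mar}, or the
localization at gap preserving channels of its \S10.2.

\medskip
\section{From independent products to Gamma spaces}

Throughout, $\cC$ is an essentially small category with a zero object $0$ and
finite sums $\amalg$.

\subsection{Classical and quantum probabilistic categories}

The first definition is Definition~2.18 of \cite{Mar}.

\begin{defn}\label{defPC}
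An object of $\cP\cC$ is a finite family $(C_i)$ of objects of $\cC$ with a
probability distribution $\Lambda=(\lambda_i)$. Zero weights are allowed. A
morphism to $((C'_j),\Lambda')$ is a finitely supported system of weights
$\mu_{ji}(\phi)\geq0$ on the morphisms $\phi:C_i\to C'_j$, such that
$S_{ji}=\sum_\phi\mu_{ji}(\phi)$ is a stochastic matrix with
$S\Lambda=\Lambda'$. Composition is convolution of weights.
\end{defn}

For the quantum version, let $\cL_0$ be the linear category whose objects are
the finite families $C=(C_1,\ldots,C_N)$, and whose morphisms $C\to C'$ are
the matrices with $(j,i)$ entry in the complex vector space with basis
$\Hom_\cC(C_i,C'_j)$. Sending each basis vector to $1$ defines a functor
$\epsilon:\cL_0\to\Vect$ with $\epsilon(C)=\C^N$.

\begin{defn}\label{defQC}
An object of $\cQ\cC$ is a family $C$ with a density matrix $\rho$ on
$\epsilon(C)$. A morphism $(C,\rho)\to(C',\rho')$ is a tensor of the form
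$$ \sum_r \ka_r\otimes\bar\ka_r\in
\Hom_{\cL_0}(C,C')\otimes\overline{\Hom_{\cL_0}(C,C')} $$
such that $x\mapsto\sum_r\epsilon(\ka_r)\,x\,\epsilon(\ka_r)^*$ preserves the
trace and sends $\rho$ to $\rho'$. Composition is induced by that of $\cL_0$.
\end{defn}

\begin{rem}
Expanded in the basis, such a tensor is a weighted collection of pairs of
morphisms of $\cC$, whose weights add up to the Choi matrix of a channel. This
is the description in Definition~8.2 of \cite{Mar}, with the same composition
law. We have added two conventions: the weights of equal pairs are collected,
and the array of weights is positive semidefinite. For $\cC=0$ the morphisms
are exactly the state preserving quantum channels.
\end{rem}

\begin{lem}\label{isos}
An isomorphism in $\cP\cC$ consists of a weight preserving bijection $\sigma$
of the index sets and isomorphisms $C_i\to C'_{\sigma(i)}$. The isomorphisms
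in $\cQ\cC$ are the tensors $\ka\otimes\bar\ka$, where $\ka$ is invertible in
$\cL_0$ and $\epsilon(\ka)$ is a unitary that carries $\rho$ to $\rho'$. The
matrix $\ka$ is unique up to a phase.
\end{lem}

\proof Let $\mu,\nu$ be inverse morphisms of $\cP\cC$. Nonnegative weights
cannot cancel. Hence, whenever an arrow in the support of one is followed by
an arrow in the support of the other, the composite returns to the initial
index and is the identity. Fix $i$, choose $\phi:C_i\to C'_j$ in the support
of $\mu$, and choose an arrow $\psi$ out of $C'_j$ in the support of $\nu$.
Then $\psi$ is inverse to $\phi$. Any other arrow $\phi'$ out of $C_i$ in the
support of $\mu$ has target index $j$ and satisfies $\phi'\psi=1$, so
$\phi'=\phi$. The same applies to $\nu$, which proves the first claim.

The tensor $\sum_r\ka_r\otimes\bar\ka_r$ is a semidefinite Hermitian form on
the dual space, and its null space is the annihilator of the $\ka_r$. It
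therefore determines their span. If $\sum_s\kb_s\otimes\bar\kb_s$ is its
inverse, it follows that all $\kb_s\ka_r$ and $\ka_r\kb_s$ are scalars. Choose
$r,s$ with $\kb_s\ka_r=c\neq0$. From $(\ka_r\kb_s)\ka_r=c\,\ka_r$ we get
$\ka_r\kb_s=c$. Thus $\kb_s$ is invertible and every $\ka_{r'}$ is a multiple
of $\kb_s^{-1}$, so the tensor is $\ka\otimes\bar\ka$ with $\ka$ invertible.
Preservation of the trace makes $\epsilon(\ka)$ unitary. The converses and the
uniqueness are immediate.
\endproof

A family of invertible matrices $\ka$, parameterized by a simplex, is called
continuous if $\ka$ and $\ka^{-1}$ vary continuously in finite dimensional
subspaces. These families, modulo continuous phases, make the sets of
isomorphisms in $\cQ\cC$ into spaces. When $\cC$ has finite sets of morphisms,
the automorphism groups are Lie groups with their usual homotopy type, as in
\S9 of \cite{Mar}.

\subsection{The product of independent systems}

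The product of two objects of $\cP\cC$ or $\cQ\cC$ is the family
$(C_i\amalg C'_j)_{i,j}$, with the weights $\lambda_i\lambda'_j$ or the
density matrix $\rho\otimes\rho'$. On morphisms it is the bilinear extension
of $\amalg$. The constraints of $\amalg$ and of the Cartesian product of index
sets make this a symmetric monoidal structure $\otimes$ on $\cP\cC$, $\cQ\cC$
and $\cL_0$.

\begin{prop}\label{nocoprod}
The product $\otimes$, with the maps $x\mapsto x\otimes\rho'$ and
$x\mapsto\rho\otimes x$ used in \cite{Mar}, is not a coproduct in $\cP\cC$ or
in $\cQ\cC$.
\end{prop}

\proof Take the family $(0,0)$ with $\rho=\rho'=\frac12(e_0+e_1)$, where
$e_0,e_1$ are the two point masses, or the two diagonal projections. The
universal property would give a stochastic map, or a channel, $\nabla$ with
$\nabla(e_0\otimes\rho)=e_0$ and $\nabla(\rho\otimes e_1)=e_1$. By positivity,
$\nabla(e_0\otimes e_1)$ is bounded above by both $2e_0$ and $2e_1$, so it
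vanishes. But it has total mass one.
\endproof

We therefore use the symmetric monoidal form of Segal's construction
\cite{Segal}, \cite{May78}. A summing functor from a finite pointed set $X$ to
a symmetric monoidal category $\cD$ assigns an object $\Phi(U)$ to each
pointed subset $U$, with $\Phi(\star)$ the unit. It includes isomorphisms
$\Phi(U)\otimes\Phi(U')\cong\Phi(U\cup U')$ for $U\cap U'=\{\star\}$,
compatible with the constraints of $\cD$. The groupoid of summing functors is
equivalent to $(\cD^\simeq)^{\#X-1}$, where $\cD^\simeq$ is the groupoid of
isomorphisms. Its nerves thus form a special $\Gamma$-space, that is, an
$E_\infty$-monoid structure on $\cN\cD^\simeq$. We write $K(\cD)$ for the
associated spectrum and $K_k(\cD)=\pi_kK(\cD)$. When $\otimes$ is a
categorical sum, this is the construction recalled in \cite{Mar}.

\begin{defn}
A {\em multiplicative class} $\cM$ is a set of finite probability
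distributions that contains $(1)$ and is closed under reordering and products.
We denote by $\cP\cC_\cM$ and $\cQ\cC_\cM$ the full monoidal subcategories on
the objects whose list of weights, or of eigenvalues with multiplicity, lies
in $\cM$.
\end{defn}

\medskip
\section{Gamma spaces and semirings}

Probabilities can be multiplied, and if we forget their normalization they can
also be added by disjoint union. In this section we study how the two
operations interact under group completion.

\subsection{Semirings and localization}

We work in the $\infty$-category of spaces, with integral homology. We write
$X_x$ for the component of a space $X$ labeled by $x\in\pi_0X$. A colimit over
a commutative monoid $S$ is taken over the filtered category with objects the
elements of $S$ and an arrow $g:f\to fg$ for all $f,g\in S$.

\smallskip

Let $X$ be an $E_\infty$-monoid and $S\subset\pi_0X$ a submonoid. There is a
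universal $E_\infty$-monoid $X[S^{-1}]$ under $X$ in which $S$ is invertible.
In additive notation we write $X[-S]$. For $S=\pi_0X$ it is
$\Omega^\infty K(X)$. The group completion theorem \cite{MS}, \cite{Nik} gives
$H_*(X[S^{-1}])=H_*(X)[S^{-1}]$. Indeed, $X\mapsto H\Z\wedge X_+$ is a left
adjoint with values in $E_\infty$-algebras over $H\Z$, so it preserves
localizations. In particular,
\begin{equation}\label{gct}
H_*(X[S^{-1}]_x)=\colim_{f\in S}H_*(X_{xf}), \qquad x\in\pi_0X .
\end{equation}
We will often use that connected $H$-spaces are simple, and that a homology
isomorphism between simple spaces is an equivalence.

\smallskip

We take the following facts from \cite{GGN}. The $E_\infty$-monoids in a
presentable cartesian closed $\infty$-category have a closed symmetric
monoidal tensor product, natural for left adjoints that preserve finite
products. The free functor and group completion are symmetric monoidal. In
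spaces, the free functor is $\bF(Y)=\coprod_n(Y^n)_{h\Sigma_n}$, and a
commutative algebra for this tensor product is called an
{\em $E_\infty$-semiring}. If a symmetric monoidal category has finite sums
over which the product distributes, then the nerve of its groupoid of
isomorphisms is, functorially, an $E_\infty$-semiring.

\smallskip

For an $E_\infty$-semiring $R$ and a multiplicative submonoid
$M\subset\pi_0R$, let $R_M$ be the union of the components in $M$, regarded as
an $E_\infty$-monoid under the {\em product}. We want to compute $K(R_M)$. We
write $K^\oplus(R)$ for the ring spectrum obtained from the sum. In $\pi_0R$,
the notation $x\leq y$ means that $y=x+z$ for some $z$.

\subsection{Repeated summands}

The following lemma takes the place of a homological stability theorem.

\begin{lem}\label{doubling}
Let $L$ be an $E_\infty$-semiring, and let $e,x\in\pi_0L$ satisfy
$2e\leq1\leq x$. Then $t:L_x\to L_{x+e}$, $t(u)=u+e$, is an equivalence.
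\end{lem}

\proof Write $1=2e+r$ and put $p=e$, $q=e+r$, so that $p+q=1$. We use the same
letters for chosen points in these components. For a point $y\in L$, define
self-maps of $L_y$ by
$$ \varphi_y(u)=pu+qy, \qquad \psi_y(u)=py+qu . $$
They are the restrictions of $(u,v)\mapsto pu+qv$ to the two axes of
$L_y\times L_y$. The restriction to the diagonal is homotopic to the identity.
Hence, on $\pi_k$ with $k\geq1$, the images of $\varphi_{y*}$ and $\psi_{y*}$
commute, and
\begin{equation}\label{diag}
\xi\mapsto\varphi_{y*}(\xi)\cdot\psi_{y*}(\xi)\quad\text{is an isomorphism.}
\end{equation}

We have $pe\leq e\leq q\leq qx$ and $qe\leq e=p\leq px$. Choose $c,c'$ with
$pe+c=qx$ and $qe+c'=px$. Then $\alpha(v)=pv+c$ and $\alpha'(v)=qv+c'$ define
maps $L_{x+e}\to L_x$. Distributivity and the equality $e=pe+qe$ give free
homotopies
$$ \alpha t\simeq\varphi_x,\qquad \alpha't\simeq\psi_x,\qquad
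t\alpha\simeq\varphi_{x+e},\qquad t\alpha'\simeq\psi_{x+e}. $$
By the first two, a class killed by $t_*$ is killed by $\varphi_{x*}$ and
$\psi_{x*}$. So $t_*$ is injective by \eqref{diag}.

By the last two, the images of $\varphi_{x+e\,*}$ and $\psi_{x+e\,*}$ each lie
in a translate of the image of $t_*$ under the action of $\pi_1$. On $\pi_1$
these two images commute and generate the group, so they are normal. They
therefore lie in the image of $t_*$ itself, and $t_*$ is onto on $\pi_1$. It
follows that the image of $t_*$ in each $\pi_k$ is invariant under $\pi_1$. It
then contains both images, and $t_*$ is onto by \eqref{diag}.
\endproof

To apply the lemma we need a semiring in which $M$ is invertible. Let $\ell$
be Bousfield's localization of spaces with respect to integral homology
\cite{Bous}, which is performed on each component. It preserves finite
products, and simple spaces are local. By the facts recalled above, $\ell$
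induces a symmetric monoidal localization of $E_\infty$-monoids. We call a
semiring or a module local if its underlying space is.

\begin{lem}\label{localization}
Let $L$ be the initial local $E_\infty$-semiring under $R$ in which $M$ is
invertible. Then $H_*(L)=H_*(R)[M^{-1}]$, where $M$ acts by the product.
Moreover, $\Omega^\infty K(R_M)$ is equivalent, as a multiplicative
$E_\infty$-monoid, to the union of the components of $L$ that lie in the group
generated by $M$.
\end{lem}

\proof The local $R$-modules on which $M$ acts invertibly form a reflective
subcategory of the local modules. It is closed under tensor product with, and
internal Hom from, any local module. The reflection is therefore given by
tensoring with an idempotent algebra, and this algebra is $L$. In particular,
$L$ exists and is the reflection of the module $\ell R$.

Suppose that $M$ is finitely generated, and let $f$ be the product of the
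generators. Let $T$ be the colimit of the $R$-modules
$R\xrightarrow{f}R\xrightarrow{f}\cdots$. It is computed on underlying spaces,
so $H_*(T)=H_*(R)[f^{-1}]$. Thus $f$ acts on $T$ by a homology isomorphism,
and on $\ell T$ by an equivalence. The map $R\to\ell T$ induces an equivalence
on maps into any local module on which $f$ is invertible. Hence
$L\simeq\ell T$, which gives the homology of $L$. For general $M$, the
semiring $L$ is obtained by applying $\ell$ to the filtered colimit over the
finitely generated submonoids, and the formula follows.

In degree zero we get $\pi_0L=(\pi_0R)[M^{-1}]$. The multiplicative map
$R_M\to L$ lands in the units, so it extends to $\Omega^\infty K(R_M)$. We
have $x/f=1$ exactly when $gx=gf$ for some $g\in M$. This shows that the
extension is injective on $\pi_0$, with the stated image, and that
\begin{equation}\label{L1}
H_*(L_1)=\colim_{f\in M}H_*(R_f).
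\end{equation}
By \eqref{gct}, the map $\Omega^\infty_0K(R_M)\to L_1$ is a homology
isomorphism of connected $H$-spaces, hence an equivalence. The other
components are translates.
\endproof

\subsection{Multiplicative group completion}

\begin{defn}
For $f\in\pi_0R$, let $D_f\subset\pi_0R$ be the additive submonoid generated
by the elements $x$ with $2x\leq f$. Let $T_f=R[-D_f]_f$ be the component of
$f$ in the additive localization at $D_f$.
\end{defn}

Multiplication by $g$ is additive and sends $D_f$ into $D_{fg}$. It therefore
induces maps $T_f\to T_{fg}$, which are functorial up to homotopy.

\begin{thm}\label{main}
Let $R$ be any $E_\infty$-semiring and $M\subset\pi_0R$ any multiplicative
submonoid. The maps $R_f\to\Omega^\infty_0K(R_M)$, $u\mapsto u/f$, extend to
maps $\theta_f$ on $T_f$, compatible and natural up to homotopy, which induce
an isomorphism
$$ \colim_{f\in M}H_*(T_f)\cong H_*(\Omega^\infty_0K(R_M)). $$
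If there is $g_0\in M$ such that $T_f$ is simple for all $f\in g_0M$, then
they also induce isomorphisms
$$ \colim_{f\in g_0M}\pi_k(T_f)\cong\pi_kK(R_M),\qquad k\geq1 . $$
\end{thm}

\proof Take $L$ as in Lemma~\ref{localization}, and let $D\subset\pi_0L$ be
generated additively by the $e$ with $2e\leq1$. By Lemma~\ref{doubling}, all
the translations $L_{1+d}\to L_{1+d+d'}$ with $d,d'\in D$ are equivalences.
By \eqref{gct}, the maps
\begin{equation}\label{stable}
H_*(L_{1+d})\to H_*(L[-D]_1),\qquad d\in D,
\end{equation}
are then isomorphisms. Since $L_1$ is local, we obtain
$\ell(L[-D]_1)\simeq L_1\simeq\Omega^\infty_0K(R_M)$. The additive map
$R\to L$, $u\mapsto u/f$, sends $D_f$ into $D$. It induces
$T_f\to L[-D]_1$, and this defines $\theta_f$. Compatibility, and naturality
in the pair $(R,M)$, follow from the universal properties.

The map on homology is onto by \eqref{L1}. For injectivity, use \eqref{gct} to
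represent a class in $H_*(T_f)$ by some $\xi\in H_*(R_{f+d})$ with $d\in D_f$.
If $\theta_f$ kills the class, then $\xi/f=0$ in $H_*(L_{1+d/f})$ by
\eqref{stable}. By Lemma~\ref{localization}, $g\xi=0$ for some $g\in M$, so
the class vanishes in $H_*(T_{fg})$.

In the last statement both sides commute with filtered unions of submonoids,
because $T_f$ does not depend on $M$. We may thus assume that $M$ has finitely
many generators, one of which is $g_0$. If $f$ is their product, the sequence
$f\to f^2\to\cdots$ is cofinal. A choice of homotopies assembles the
$\theta_{f^n}$ into a map from the telescope of the $T_{f^n}$ to
$\Omega^\infty_0K(R_M)$. It is a homology isomorphism between simple spaces,
hence an equivalence.
\endproof

\begin{rem}
Suppose that $\pi_0R=\N$ and $\{1\}\neq M\subset\N_{>0}$. Then $D=\pi_0L$, and
by the universal properties $L[-D]=\Omega^\infty K^\oplus(R)[M^{-1}]$. So
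\eqref{stable} identifies $\Omega^\infty_0K(R_M)$, as an infinite loop space,
with the unit component of this ring spectrum. This is the conclusion of May's
theorem \cite{May77}. In general, summands that occur only once cannot be
group completed: for $R=\coprod_nBU(n)$ and $M=\{1\}$ the answer is $BU(1)$
and not $BU$.
\end{rem}

\medskip
\section{Spectra and finite probabilities}

\subsection{Rings of probabilities}

Let $W$ be the discrete multiplicative monoid $[0,\infty)$ and let $A$ be an
abelian group. In the monoid ring $\Z[W\times A]$ consider the multiplicative
submonoid
$$ M(A)=\Big\{\sum_i[\lambda_i,a_i]\ :\ (\lambda_i)\in\cM,\ a_i\in A\Big\}. $$
For $f\in M(A)$, let $\supp f$ be the set of basis elements that occur in $f$,
and $\rep f$ the set of those with coefficient at least two. We write
$\Z\{U\}$ for the span of a set $U$ of basis elements.

\begin{defn}
Inside $\Z[W\times A][M(A)^{-1}]$, let $G_\cM(A)$ be the group of units
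generated by $M(A)$, and set
\begin{align*}
B_\cM(A)&=\{h/f\ :\ f\in M(A),\ h\in\Z\{\supp f\}\},\\
J_\cM(A)&=\{h/f\ :\ f\in M(A),\ h\in\Z\{\rep f\}\}.
\end{align*}
We omit $A$ from the notation when $A=0$.
\end{defn}

We have $\supp f\cdot\supp g=\supp fg$ and
$\rep f\cdot\supp g\subset\rep fg$. Thus $B_\cM(A)$ is a ring and $J_\cM(A)$
is an ideal in it. By exactness of filtered colimits,
\begin{equation}\label{BJ}
B_\cM(A)=\colim_{f\in M(A)}\Z\{\supp f\},\qquad
J_\cM(A)=\colim_{f\in M(A)}\Z\{\rep f\}.
\end{equation}
If $\cM$ contains the uniform distribution on $n\geq2$ points, then
$1/n=[1/n,0]/(n[1/n,0])$ belongs to $J_\cM(A)$. In that case
$J_\cM(A)=B_\cM(A)$ is a $\Z[1/n]$-algebra.

\smallskip

The functions $s\mapsto\lambda^s$ on $[0,\infty)$, with $0^0=1$, are linearly
independent, and $\sum_i\lambda_i^s$ is positive everywhere. So
$[\lambda]\mapsto\lambda^s$ identifies $B_\cM$ and $J_\cM$ with the groups of
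functions in the introduction. It identifies $G_\cM$ with the multiplicative
group generated by the functions $\sum_i\lambda_i^s$, which encode the R\'enyi
entropies.

\subsection{The spectrum of a probabilistic category}

Let $Y=\Omega^\infty_0K(\cC)$. The composite
$\Sigma^\infty_+Y\to\Sigma^\infty Y\to K(\cC)$ splits the stabilization map
$\pi_kY\to\pi_k\Sigma^\infty_+Y$. For $k\geq1$ we thus have
\begin{equation}\label{split}
\pi_k\Sigma^\infty_+Y=K_k(\cC)\oplus\Pi_k(\cC),
\end{equation}
where $\Pi_k(\cC)$ is the kernel of the splitting. It contains the stable stem
$\pi_k\bS$ as a summand, and equals it for $\cC=0$.

\begin{thm}\label{classical}
Let $\cM$ be any multiplicative class and let $A=K_0(\cC)$. The spectrum
$K(\cP\cC_\cM)$ depends only on $\cM$ and on the spectrum $K(\cC)$. We have
$K_0(\cP\cC_\cM)\cong G_\cM(A)$ and, for $k\geq1$,
$$ K_k(\cP\cC_\cM)\cong\big(B_\cM(A)\otimes K_k(\cC)\big)\oplus
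\big(J_\cM(A)\otimes\Pi_k(\cC)\big). $$
In particular, $K_k(\cF\cP_\cM)\cong J_\cM\otimes\pi_k\bS$ for $k\geq1$.
\end{thm}

\proof Adjoin finite sums freely to the symmetric monoidal groupoid
$W\times\cC^\simeq$. The objects of the resulting category are the finite
families $(\lambda_i,C_i)$ with arbitrary weights in $W$. Its isomorphisms
form the $E_\infty$-semiring $R'=\bF(W\times\cN\cC^\simeq)$. Let $M'$ be the
set of components with $(\lambda_i)\in\cM$. By Lemma~\ref{isos},
$K(\cP\cC_\cM)\simeq K(R'_{M'})$.

Put $R=\bF(W\times\Omega^\infty K(\cC))$ and $M=M(A)$, a submonoid of
$\pi_0R=\N[W\times A]$. As a functor from $E_\infty$-monoids to semirings,
$\bF$ is left adjoint to the multiplicative monoid. So $R$ is obtained from
$R'$ by inverting the one-term families $(1,C)$. These belong to $M'$, and
every element of $M$ is the quotient of the image of an element of $M'$ by one
of them. Hence $(R',M')$ and $(R,M)$ give the same semiring $L$ and the same
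group of units in Lemma~\ref{localization}. Thus
$K(\cP\cC_\cM)\simeq K(R_M)$. This proves the first assertion and the formula
for $K_0$.

Identify each component of $\Omega^\infty K(\cC)$ with $Y$ by translation.
Additively, $R$ is then a sum of copies of $\bF(Y)$ indexed by $W\times A$,
and $D_f$ is generated by $\rep f$. The group completion of $\bF(Y)$ is
$\Omega^\infty\Sigma^\infty_+Y$, by the Barratt--Priddy--Quillen--Segal
theorem \cite{Segal}. Therefore
$$ T_f\simeq Y^{\supp f\smallsetminus\rep f}\times
(\Omega^\infty_0\Sigma^\infty_+Y)^{\rep f}, $$
which is a simple space.

To find the transition maps, we map $T_f$ to $\Omega^\infty K^\oplus(R)$. We
have
$$ \pi_kK^\oplus(R)=\Z[W\times A]\otimes\pi_k\Sigma^\infty_+Y . $$
Multiplication by $[\lambda,a]$ sends each copy of $Y$ to another by a map
homotopic to the identity. Thus $g\in M$ acts by multiplication on the first
tensor factor. By \eqref{split}, $\pi_kT_f$ maps isomorphically onto the
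subgroup
$$ \big(\Z\{\supp f\}\otimes K_k(\cC)\big)\oplus
\big(\Z\{\rep f\}\otimes\Pi_k(\cC)\big). $$
The result follows from Theorem~\ref{main} and \eqref{BJ}.
\endproof

\begin{cor}\label{classEM}
Suppose that $\cM$ contains all uniform distributions. Then
$$ K(\cP\cC_\cM)\simeq HG_\cM(A)\vee\bigvee_{k\geq1}
\Sigma^kH\big(B_\cM(A)\otimes H_k(Y;\Q)\big). $$
In particular, $K(\cP\cS_*)$ is the Eilenberg--MacLane spectrum of the
multiplicative group generated by the functions $\sum_i\lambda_i^s\,t^{n_i}$
of $s\geq0$ and $t>0$, where $(\lambda_i)$ is a probability distribution and
$n_i\in\N$.
\end{cor}

\proof Here $J_\cM(A)=B_\cM(A)$ is a $\Q$-algebra, and
$\Q\otimes\pi_k\Sigma^\infty_+Y=H_k(Y;\Q)$. This gives the homotopy groups and
shows that the connected cover $\tau_{\geq1}$ is rational. A rational spectrum
is a sum of Eilenberg--MacLane spectra, and a map into it is determined by its
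effect on homotopy groups. So the $k$-invariant
$H\pi_0\to\Sigma\tau_{\geq1}$ vanishes. For pointed sets we have
$K(\cS_*)=\bS$, so $A=\Z$, and $Y$ is rationally acyclic because the positive
stable stems are finite. The description of $G_\cM(\Z)$ follows from the
embedding $[\lambda,n]\mapsto\lambda^st^n$.
\endproof

\begin{rem}
Theorem~4.2 of \cite{Mar} only uses two-point distributions and their
products. For this smaller class, $J_\cM(A)=B_\cM(A)$ is a $\Z[1/2]$-algebra,
and $[\lambda,a]\mapsto1$ retracts it onto $\Z[1/2]$. Thus the odd torsion of
$\pi_k\bS$ is a summand of $K_k(\cP\cC_\cM)$. By Corollary~\ref{classEM}, it
disappears when all distributions are allowed.
\end{rem}

\medskip
\section{Spectra and quantum information}

\subsection{The linearized category}

Let $\cL$ be the idempotent completion of $\cL_0$. It is an additive symmetric
monoidal category, and its unit $\one$ is the zero object of $\cC$. The
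morphisms $C\to0\to C$ of $\cC$ define a natural idempotent $z$ on the
identity functor of $\cL$. Its image on an object of $\cC$ is $\one$, and
$\epsilon(z)=1$. This gives a decomposition of additive categories
\begin{equation}\label{Lsplit}
\cL\simeq\Vect\times\tilde\cL,\qquad P\mapsto(\epsilon(P),\tilde P),
\end{equation}
where $\tilde\cL$ consists of the objects killed by $\epsilon$. Since
$\epsilon$ is monoidal, $\tilde\cL$ is a tensor ideal.

\smallskip

Let $\langle\tilde P\rangle$ be the category of summands of finite sums of
copies of $\tilde P$. We give its isomorphisms the continuous families
specified after Lemma~\ref{isos}, and write $K_k\langle\tilde P\rangle$ for
its $K$-groups under direct sum. These are the topological $K$-groups of the
endomorphism algebra of $\tilde P$.

\begin{defn}
Let $S_\cM$ be the multiplicative monoid of isomorphism classes in $\cL$ of
the families $(C_1,\ldots,C_N)$, where $N$ is the length of some distribution
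in $\cM$. For $k\geq1$ set
$$ \cE_k(\cC,\cM)=\colim_{P\in S_\cM}K_k\langle\tilde P\rangle, $$
where the arrow $P\to P\otimes P'$ acts by $-\otimes P'$. Let
$\cE_0(\cC,\cM)$ be the kernel of the length homomorphism from the
Grothendieck group of $S_\cM$ to $\Q_{>0}$.
\end{defn}

\subsection{The spectrum of a quantum probabilistic category}

\begin{thm}\label{quantum}
For any multiplicative class $\cM$,
$$ K_k(\cF\cQ_\cM)\cong\begin{cases}
G_\cM & k=0,\\
B_\cM/\Z & k=2,\\
J_\cM & k\geq4\text{ even},\\
0 & k\text{ odd}.
\end{cases} $$
If $\cM\neq\{(1)\}$, then for every $\cC$ and every $k\geq0$,
$$ K_k(\cQ\cC_\cM)\cong K_k(\cF\cQ_\cM)\oplus\cE_k(\cC,\cM). $$
\end{thm}

\proof Consider the category of objects $P\in\cL$ with a $W$-grading of
$\epsilon(P)$, and of morphisms that respect the grading. It is additive and
symmetric monoidal, with degrees multiplying under $\otimes$. Tensoring its
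spaces of morphisms with the continuous functions on the standard simplices
gives a simplicial object in such categories. Passing to isomorphisms and
realizing, we obtain an $E_\infty$-semiring $R$. By \eqref{Lsplit},
$R=R^0\times\tilde R$ additively. Here $R^0$ is a sum of copies of
$\coprod_nBU(n)$ indexed by $W$, and $\tilde R$ comes from $\tilde\cL$. The
projection $R\to R^0$ is a map of semirings. Let $M\subset\pi_0R$ consist of
the pairs $f=(\Lambda,P)$ with $P\in S_\cM$ and with list of degrees
$\Lambda\in\cM$.

Let $\cG$ be the groupoid with the objects of $\cQ\cC_\cM$ and with the
matrices $\ka$ of Lemma~\ref{isos} as morphisms. Grading by the eigenspaces of
$\rho$ defines a map of $E_\infty$-monoids $\cN\cG\to R_M$ that reaches every
component. By \eqref{Lsplit}, on spaces of morphisms it is the inclusion of
the graded unitary maps into the graded linear isomorphisms, times the
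identity on the factor from $\tilde\cL$. So it is an equivalence.

The groupoid $\cQ\cC_\cM^\simeq$ is the quotient of $\cG$ by the automorphism
group $U(1)$ of the unit, which acts freely on morphisms. Its nerve is thus
the homotopy orbit space of $BU(1)$ acting on $\cN\cG$. This is the cofiber of
$BU(1)\to\cN\cG$ in $E_\infty$-monoids. Since $K$ is a left adjoint, we get a
cofiber sequence
\begin{equation}\label{phase}
\Sigma^2H\Z\to K(R_M)\to K(\cQ\cC_\cM).
\end{equation}

\smallskip

First let $\cC=0$, so that $R=R^0$ and $M=M(0)$. Then $\pi_0K(R_M)=G_\cM$ and
$$ T_f\simeq BU(1)^{\supp f\smallsetminus\rep f}\times BU^{\rep f}, $$
which is simple. For $k\geq1$ the group $\pi_kT_f$ embeds in
$\pi_kK^\oplus(R^0)=\Z[W]\otimes\pi_kku$, on which $M$ acts through $\Z[W]$.
By Bott periodicity the image is $\Z\{\supp f\}$ for $k=2$, it is
$\Z\{\rep f\}$ for even $k\geq4$, and it is zero for odd $k$. By
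Theorem~\ref{main} and \eqref{BJ}, the group $\pi_kK(R_M)$ is $B_\cM$, $J_\cM$
and $0$ in the three cases. The first map of \eqref{phase} comes from
$T_1=BU(1)$, so it sends a generator to $1\in B_\cM$, which has infinite
order. This proves the first statement.

\smallskip

Now let $\cC$ be arbitrary. Choose $g_0\in M$ with underlying object
$\one^{\oplus n}$, $n\geq2$. For $f=(\Lambda,P)\in g_0M$, the object
$\tilde P$ is a sum of $n$ isomorphic objects. The factor of $D_f$ in
$\pi_0\tilde R$ therefore contains $\tilde P$, and it is generated by summands
of $\tilde P$. Inverting it is the same as inverting $\tilde P$. The component
of $\tilde P$ in $\tilde R[-\tilde P]$ is a translate of the zero component.
The map from $\Omega^\infty_0K\langle\tilde P\rangle$ to the latter is a
homology isomorphism of $H$-spaces, by \eqref{gct}. Hence
$$ T_f\simeq T^0_\Lambda\times\Omega^\infty_0K\langle\tilde P\rangle, $$
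where $T^0_\Lambda$ is the space found above for $R^0$. So $T_f$ is simple,
and for $k\geq1$ there are exact sequences
$$ 0\to K_k\langle\tilde P\rangle\to\pi_kT_f\to\pi_kT^0_\Lambda\to0 . $$
They are compatible with the transition maps, because $R\to R^0$ is
multiplicative and $(\Lambda',P')$ acts on $\tilde R$ by $-\otimes P'$. The
maps $M\to S_\cM$ and $M\to M(0)$ are surjective homomorphisms of commutative
monoids, hence cofinal. Theorem~\ref{main} now identifies $\cE_k(\cC,\cM)$
with the kernel of $\pi_kK(R_M)\to\pi_kK(R^0_{M(0)})$.

The same holds for $k=0$. Indeed, $M(0)$ is cancellative, so the kernel
consists of the fractions $(\Lambda,P)/(\Lambda,P')$. The map sending such a
fraction to $P/P'$ is onto $\cE_0(\cC,\cM)$. It is injective because every
element of $S_\cM$ lifts to $M$.

By \eqref{phase}, the maps $K(R_M)\to K(R^0_{M(0)})$ and
$K(\cQ\cC_\cM)\to K(\cF\cQ_\cM)$ have the same fiber. Both have sections,
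given by the families of zero objects. The second statement follows.
\endproof

\begin{cor}\label{quantEM}
If $\cM$ contains all uniform distributions, then $K(\cQ\cC_\cM)$ is a sum of
suspended Eilenberg--MacLane spectra. Its homotopy groups in degrees other
than $0$ and $2$ are rational vector spaces.
\end{cor}

\proof The group $J_\cM=B_\cM$ is rational. So is $\cE_k(\cC,\cM)$ for
$k\geq1$, since the transition map given by $\one^{\oplus n}$ is
multiplication by $n$ on
$K_k\langle\tilde P\rangle=K_k\langle\tilde P^{\oplus n}\rangle$. As in
Corollary~\ref{classEM}, $K(R_M)$ splits into Eilenberg--MacLane spectra. The
first map of \eqref{phase} factors through the rational connected cover, where
it is determined by its effect on $\pi_2$. It therefore factors through the
summand in degree two, and the cofiber splits as well.
\endproof

\subsection{Quantum pointed sets}

We now make the answer explicit for the category of Theorem~9.1 of \cite{Mar}.
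Let $\Sym$ be the ring of symmetric functions over $\Z$, let $\Sym_+$ be the
ideal of those with no constant term, and let $p_1$ be the sum of the
variables.

\begin{prop}\label{symm}
For odd $k$ we have $\cE_k(\cS_*,\cM)=0$. For even $k\geq2$, the group
$\cE_k(\cS_*,\cM)$ is the additive group of the fractions
$$ \frac{h}{F(1+p_1)},\qquad h\in\Sym_+,\quad F\in\N[u],\quad
\deg h\leq\deg F, $$
where $F(1)$ is the length of a distribution in $\cM$.
\end{prop}

\proof Let $n_+=\{\star,1,\ldots,n\}$. In $\cL$ write $1_+=\one\oplus V$, so
that $n_+=(\one\oplus V)^{\otimes n}$. We use the calculation behind
Pirashvili's theorem \cite{Pir}. The space $\Hom(V^{\otimes n},m_+)$ is the
quotient of $\Hom_\cL(n_+,m_+)$ by the maps that send some $i\geq1$ to the
base point. It has as a basis the maps $\{1,\ldots,n\}\to\{1,\ldots,m\}$. The
summand $V^{\otimes m}$ of $m_+$ is the image of $\prod_j(1-z_j)$, where $z_j$
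sends $j$ to $\star$ and fixes the other points. Now $z_j$ kills the basis
maps whose image contains $j$ and fixes the rest. So
$\Hom(V^{\otimes n},V^{\otimes m})$ has the surjections as a basis.

This space is zero for $n<m$, and it is $\C[\Sigma_n]$ for $n=m$. Since the
spaces of morphisms in $\cL$ are finite dimensional, the Krull--Schmidt
theorem applies. The indecomposable objects are thus the Schur functors
$S_\mu V$, one for each partition $\mu$. Their tensor products are given by
induction of representations of symmetric groups, so they multiply as the
Schur functions do. The automorphism group of
$\bigoplus_\mu(S_\mu V)^{\oplus n_\mu}$ is an extension of
$\prod_\mu GL_{n_\mu}(\C)$ by a unipotent, hence contractible, group. The
additive $K$-groups of $\cL$ are therefore $\Sym\otimes\pi_kku$, as a module
over $\Sym$.

The elements of $S_\cM$ are the objects $P=F(\one\oplus V)$ with $F$ as in the
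statement. The indecomposable summands of $\tilde P$ are the $S_\mu V$ with
$1\leq|\mu|\leq\deg F$. Hence
$$ K_k\langle\tilde P\rangle=
\{h\in\Sym_+\,:\,\deg h\leq\deg F\}\otimes\pi_kku . $$
Dividing by the class $F(1+p_1)$ of $P$ identifies the colimit.
\endproof

\medskip
\section{Spectra of gapped systems}

Fix $\beta,\Delta>0$. As in \S10 of \cite{Mar}, a Hamiltonian $H$ on a finite
dimensional Hilbert space is gapped if
$0\in\Spec(H)\subset\{0\}\cup[\Delta,\infty)$. It is identified with its Gibbs
state $e^{-\beta H}/\Tr e^{-\beta H}$. In the classical case $H$ is diagonal.
The eigenvalue lists of these states form a multiplicative class $\cM^\Delta$,
and $\cQ\cC_{\cM^\Delta}$ is the category $\cQ\cC^\Delta$ of \cite{Mar}. In
the variable $q=e^{-\beta s}$, the ring $B_{\cM^\Delta}$ is spanned by the
functions
\begin{equation}\label{gibbs}
\frac{q^E}{\Tr q^H},\qquad E\in\Spec(H).
\end{equation}
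The class $\cM^\Delta$ contains the uniform distributions, which come from
$H=0$. So Corollaries~\ref{classEM} and~\ref{quantEM} apply. Together with
Theorem~\ref{quantum}, they determine the classical and quantum spectra of
gapped systems up to equivalence.

\subsection{Systems with a unique ground state}

The ground state degeneracy $\dim\Ker H$ is multiplicative. If it is bounded
on a multiplicative class, it is therefore identically one. Let
$\cM^{\Delta,1}\subset\cM^\Delta$ be the class defined by $\dim\Ker H=1$.

\begin{thm}\label{unique}
Let $\cM=\cM^{\Delta,1}$. The ideal $J_\cM$ is spanned by the functions
\eqref{gibbs} with $\dim\Ker H=1$ and $E>0$, and it has $\Z$ as a direct
summand. For $k\geq1$,
$$ K_k(\cF\cP_\cM)\cong J_\cM\otimes\pi_k\bS,\qquad
K_k(\cF\cQ_\cM)\cong J_\cM\otimes\pi_kku . $$
For every $\cC$, the sphere spectrum is a retract of $K(\cP\cC_\cM)$. Neither
$K(\cP\cC_\cM)$ nor $K(\cQ\cC_\cM)$ is a sum of suspended Eilenberg--MacLane
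spectra.
\end{thm}

\proof Normalizing factors cancel in the fractions $h/f$, so we may work with
$f=\Tr q^H$. Let $E>0$ be an eigenvalue of $H$ and put $g=f+q^E$. This is the
partition function of another system in $\cM$. Every monomial $q^{E+E'}$ of
$q^Eg$ occurs at least twice in $fg$. For $E'\neq E$ it arises from both
orders of the two energies, and for $E'=E$ we use that $q^E$ is repeated in
$g$. Thus $q^E/f=q^Eg/(fg)$ lies in $J_\cM$. These elements span $J_\cM$,
since the ground level is never repeated.

They tend to zero as $q\to0$, and $1/f-1$ is a combination of them. Hence
$B_\cM=\Z\oplus J_\cM$, and the homotopy groups follow from
Theorems~\ref{classical} and~\ref{quantum}. The homomorphism
$j\mapsto\lim_{q\to0}q^{-\Delta}j(q)$ maps $J_\cM$ onto $\Z$, which gives the
summand.

In a product of two systems, energy $\Delta$ is attained only when one factor
has energy $\Delta$ and the other is in its ground state. The set of states of
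energy $\Delta$ therefore defines a symmetric monoidal functor from
$\cP\cC_\cM^\simeq$ to finite sets under disjoint union. In the same way,
$$ H\mapsto\Hom(\Ker H,\Ker(H-\Delta)) $$
is a continuous symmetric monoidal functor from $\cQ\cC_\cM^\simeq$ to vector
spaces under direct sum. It is well defined because phases act trivially. We
obtain maps $K(\cP\cC_\cM)\to\bS$ and $K(\cQ\cC_\cM)\to ku$ that send the
class of the system with energies $(0,\Delta)$ to $1$. This class gives a
section of the first map.

If either spectrum were a sum of Eilenberg--MacLane spectra, the same class
would extend to a map out of $H\Z$. Using $\bS\to ku$ in the classical case,
we would get a map $H\Z\to ku$ that is an isomorphism on $\pi_0$. This is
impossible, since the first $k$-invariant of $ku$ is nonzero.
\endproof

\subsection{Continuous families of states}\label{contSec}

In Lemma~9.3 of \cite{Mar} the nerve is described as a Borel construction, so
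the states also vary continuously. We finish with this version. The families
$(C_i)$ remain discrete, while the sets of distributions or density matrices
on them are given their usual topology. The nerve is now the homotopy orbit
space for the action of the isomorphisms of Lemma~\ref{isos} on these spaces
of states.

\begin{prop}\label{continuous}
With continuously varying states, the classical and quantum spectra of
\begin{enumerate}
\item all states,
\item gapped systems,
\item gapped systems with a unique ground state
\end{enumerate}
are equivalent to $K(\cP\cC_\cM)$ and $K(\cQ\cC_\cM)$. Here $\cM$ consists of
the uniform distributions in case {\rm(1)}, of the distributions that are
uniform on their support in case {\rm(2)}, and of the point masses on finite
sets in case {\rm(3)}.
\end{prop}

\proof In case (1), send every state to the uniform one. This map is
equivariant and multiplicative, and it is a homotopy equivalence because the
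space of states is convex.

In cases (2) and (3), send $H$ to $p_H/\Tr p_H$, where $p_H$ is the projection
onto $\Ker H$. This map is continuous because of the gap, and it is
equivariant and multiplicative. The homotopy $(1-\tau)H+\tau\Delta(1-p_H)$
stays among the gapped Hamiltonians with the same kernel. So the map is a
homotopy equivalence onto the space of normalized projections, of any positive
rank in case (2) and of rank one in case (3).

In each case the target is a finite disjoint union of orbits. The homotopy
orbit space of an orbit is the classifying space of a stabilizer. It therefore
receives an equivalence from the nerve formed with discrete objects, and this
map is again multiplicative.
\endproof

\begin{rem}
For these three classes the functions in $B_\cM$ and $G_\cM$ are determined by
their values at $s=0$ and $s=2$. The pairs $(B_\cM,J_\cM)$ are $(\Q,\Q)$,
$(\Q^2,\Q^2)$ and $(\Q\times\Z,\Q\times0)$. For $\cC=0$,
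Theorem~\ref{quantum} gives the following groups, and zero in odd degrees.
$$ \begin{array}{l|ccc}
 & \pi_0 & \pi_2 & \pi_{2k},\ k\geq2\\ \hline
\text{all states} & \Q_{>0} & \Q/\Z & \Q\\
\text{gapped} & \Q_{>0}^2 & \Q\oplus\Q/\Z & \Q^2\\
\text{unique ground state} & \Q_{>0} & \Q & \Q
\end{array} $$
The first row is the familiar homotopy of matrix algebras under tensor
product. The last row shows that the integral classes of Theorem~\ref{unique}
depend on keeping the energy levels fixed.
\end{rem}

\end{document}
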